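# LARGE DIMENSIONAL ANALYSIS OF LS-SVM TRANSFER LEARNING: NON-SMOOTH KERNELS AND DATA-DEPENDENT LABELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Doz, Ren, Ovarlez and Couillet obtained a Gaussian limit for the LS-SVM transfer learning score, for a three times differentiable kernel and fixed labels. This article removes both restrictions. We consider a Gaussian mixture with any number of classes and dimension $p$ proportional to the sample size, under the usual growth rates and an overlap condition on the covariances. Given the training set and the distance of the test datum to its class mean, the score is close to an explicit Gaussian variable. This holds on one event of high probability, for all locally bounded Borel radial kernels and all labels simultaneously. After rescaling, the characteristic functions differ on average by $O(p^{-1/2})$, up to logarithms. Under non-degeneracy conditions on the kernel and the dual vector, the distribution functions also agree at a polynomial rate. For centered classes and non-degenerate labels, we recover the earlier Gaussian formula from a second derivative at one point. We show that a Lipschitz first derivative is not enough, and that labels which cancel the earlier variance can produce a non-Gaussian law.

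**Index Terms**— Transfer learning, least squares support vector machines, non-smooth kernels, conditional central limit theorem, random matrix theory.

## 1. INTRODUCTION

Samples from a source task can help a target classifier, but they can also harm it. For least-squares and related methods, large dimensional analysis has shown that the outcome depends strongly on the numerical labels given to the classes [6, 7]. Choosing these labels well requires the law of the score of a new datum.

Doz et al. [1] studied this law for the kernel *least squares support vector machine* (LS-SVM) [2] and $k$ centered Gaussian classes. Their Theorem 1 extends the two-class Gaussian approximation of Liao and Couillet [3]. Both results rest on a Taylor expansion of the kernel matrix [4, 5]. They require three derivatives of the kernel, fix the labels and the number of classes in advance, and give no rate. Moreover, the variance in [1] vanishes on a hyperplane of labels, which can contain the best ones (Section 4.3).

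Non-smooth kernels are understood at the level of the spectrum of the kernel matrix, through Hermite expansions [8, 9]. For scores, the closest results we know are the central limit theorems for random features [10, 11], which allow general coefficients but need a smooth or piecewise smooth activation. Restoring normality by conditioning on a few variables appears, in a different regime, in [12].

Our contributions are the following: (i) we prove a quantitative conditional Gaussian approximation which needs no regularity of the kernel and holds for all kernels, penalties and labels at once (Theorem 1); (ii) for centered classes and kernels of small local oscillation, we give a deterministic leading term, which contains the formula of [1] (Theorem 2 and Corollary 2); (iii) we exhibit non-Gaussian laws in two cases just outside the scope of [1]. Theorem 1 uses one hypothesis absent from [1], the overlap condition in Assumption 1(c). Theorem 2 and Corollary 2 do not use it.

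*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\mathbf R^{\circ m}$ an entrywise power. The variables $U,Z$ are independent $\mathcal N(0,1)$, $Q(s)=\mathbb P(Z>s)$, and $H_m$ are the orthonormal Hermite polynomials. The dimension $p$ is always assumed large. Unless stated otherwise, $C,c>0$ depend only on the constant $\kappa$ below. An event holds *with high probability* (w.h.p.) if its complement has probability $O(p^{-D})$ for every $D$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le(\log p)^CY$ w.h.p. By hypercontractivity, a polynomial $X$ of bounded degree in Gaussian variables satisfies $X\prec\mathbb E|X|$.

## 2. MODEL AND ASSUMPTIONS

### 2.1. Model

The training data $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^p$ are independent. Class $\mathcal C_j$, $1\le j\le k$, contains $n_j\ge1$ of them, with law $\mathcal N(\boldsymbol\mu_j,\mathbf C_j)$. Two classes $T_1,T_2$ are targets and the others are sources. The number $k$ may grow with $n$. The test datum $\mathbf x$ is independent of the training set and belongs to $\mathcal C_a$, with $a\in\{T_1,T_2\}$.

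The label vector $\mathbf y\in\mathbb R^n$ is arbitrary. It is *class-wise* if $y_i=\ell_j$ on $\mathcal C_j$ for some $\boldsymbol\ell\in\mathbb R^k$. As in [1], we set $c_j=n_j/n$, $\mathbf P=\mathbf I_n-\mathbf 1_n\mathbf 1_n^{\mathsf T}/n$ and $\mathbf P_c=\operatorname{diag}(\mathbf c)-\mathbf c\mathbf c^{\mathsf T}$.

### 2.2. Problem statement

Let $f$ be a locally bounded Borel function, $\mathbf K=\{f(\|\mathbf x_i-\mathbf x_{i'}\|^2/p)\}_{i,i'}$ and $\gamma>0$. The LS-SVM score is

$$g(\mathbf x)=b+\sum_{i=1}^n\alpha_i f(\|\mathbf x-\mathbf x_i\|^2/p),\tag{1}$$

where

$$\Big(\mathbf K+\frac n\gamma\mathbf I_n\Big)\boldsymbol\alpha+b\mathbf 1_n=\mathbf y,\qquad \mathbf 1_n^{\mathsf T}\boldsymbol\alpha=0.\tag{2}$$

This is the system solved in [1, Eq. (2)]. It also defines the method when $\mathbf K$ is indefinite. We seek the law of $g(\mathbf x)$ given the training set.

### 2.3. Assumptions and kernel profile

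Let $\mathbf C^\circ=\sum_jc_j\mathbf C_j$ and

$$\tau=\frac2p\operatorname{tr}\mathbf C^\circ,\qquad t_j=\frac{\operatorname{tr}(\mathbf C_j-\mathbf C^\circ)}{\sqrt p},\qquad \omega_{jj'}=\frac{\operatorname{tr}(\mathbf C_j\mathbf C_{j'})}p,$$

with $\mathbf t=(t_j)_j$ and $\boldsymbol\omega_j=(\omega_{jj'})_{j'}$.

**Assumption 1.** For a constant $\kappa\ge1$ and all $j$:

- (a) $\kappa^{-1}\le n/p\le\kappa$;
- (b) $\|\boldsymbol\mu_j\|,\|\mathbf C_j\|,|t_j|\le\kappa$ and $\tau\ge\kappa^{-1}$;
- (c) $\omega_{aj}\ge\kappa^{-1}$.

Items (a) and (b) are the growth rates of [1, 3, 5], and imply $\omega_{jj}\ge c$. Item (c) holds, after enlarging $\kappa$, if the eigenvalues of $\mathbf C_a$ are bounded away from zero.

Put $L=(\log p)^{2/3}$. W.h.p., all normalized squared distances between distinct data lie within $L/\sqrt p$ of $\tau$. Off the diagonal, the kernel therefore acts through its *profile*

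$$h(s)=\big(f(\tau+s/\sqrt p)-f(\tau)\big)1_{\{|s|\le L\}},\qquad \Lambda=\sup|h|.$$

Let $\mathbf K_\circ$ be $\mathbf K-f(\tau)\mathbf 1_n\mathbf 1_n^{\mathsf T}$ with its diagonal set to zero, and put

$$\bar\gamma=\Big(\frac1\gamma+\frac{f(0)-f(\tau)}n\Big)^{-1},\qquad\eta=\bar\gamma\Lambda .$$

Whenever $\bar\gamma$ or $\eta$ is used, we assume $0<\bar\gamma<\infty$. System (2) then reads

$$\boldsymbol\alpha=\frac{\bar\gamma}n\mathbf P(\mathbf y-\mathbf K_\circ\boldsymbol\alpha),\qquad b=\frac1n\mathbf 1_n^{\mathsf T}(\mathbf y-\mathbf K_\circ\boldsymbol\alpha).\tag{3}$$

For centered classes, class-wise labels and a smooth $f$ with $f'(\tau)=0$, Theorem 1 of [1] approximates $g(\mathbf x)$ by $\mathcal N(\mathrm E_a^\circ,\mathrm V_a^\circ)$, where

$$\begin{aligned}\mathrm E_a^\circ&=\mathbf c^{\mathsf T}\boldsymbol\ell+\frac{\gamma f''(\tau)}p\,\boldsymbol\ell^{\mathsf T}\mathbf P_c\Big(t_a\mathbf t+2\boldsymbol\omega_a-2\sum_jc_j\boldsymbol\omega_j\Big),\\ \mathrm V_a^\circ&=\frac{2\gamma^2f''(\tau)^2\omega_{aa}}{p^2}\,(\boldsymbol\ell^{\mathsf T}\mathbf P_c\mathbf t)^2 .\end{aligned}\tag{4}$$

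We read the extra factor $n$ in [1, Eq. (11)] as a misprint, since $\mathrm V_a^\circ$ is already of order $n^{-2}$.

## 3. ASYMPTOTIC RESULTS

Since $f$ cannot be expanded, we start from an exact representation. Write $\mathbf x=\boldsymbol\mu_a+\mathbf C_a^{1/2}\boldsymbol\xi$ with $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf I_p)$. Define $v_i>0$ and unit vectors $\mathbf w_i$ by $\sqrt{v_i}\,\mathbf w_i=\mathbf C_a^{1/2}(\mathbf x_i-\boldsymbol\mu_a)/\sqrt p$. Set $z_i=\mathbf w_i^{\mathsf T}\boldsymbol\xi$ and

$$u=\frac{\|\mathbf x-\boldsymbol\mu_a\|^2-\operatorname{tr}\mathbf C_a}{\sqrt{2\operatorname{tr}\mathbf C_a^2}},\qquad \rho_i(r)=\frac{\operatorname{tr}\mathbf C_a+\|\mathbf x_i-\boldsymbol\mu_a\|^2-p\tau}{\sqrt p}+\sqrt{2\omega_{aa}}\,r .$$

Then

$$\|\mathbf x-\mathbf x_i\|^2/p=\tau+p^{-1/2}\big(\rho_i(u)-2\sqrt{v_i}\,z_i\big).\tag{5}$$

Given $u$, the score is thus a sum of arbitrary functions of the $z_i$. These variables are linearly dependent when $n>p$. We handle this in two steps: (i) we add independent noise to each $z_i$, which smooths the functions and yields a central limit theorem; (ii) we show that the error is almost a low-degree polynomial in the noise parameter, and extrapolate to zero noise. The proofs are in the Appendix.

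Let $\mathbf R=\{\mathbf w_i^{\mathsf T}\mathbf w_{i'}\}_{i,i'}$, let $\nu_i=\mathbf w_i^{\mathsf T}\mathbf C_a\mathbf w_i/\|\mathbf C_a\|_F$, and define

$$\mathbf a_m(r)=\Big\{\alpha_i\,\mathbb E\big[h(\rho_i(r)-2\sqrt{v_i}Z)\,H_m(Z)\big]\Big\}_{i=1}^n,\qquad \sigma=\sqrt n\,\|\boldsymbol\alpha\|_\infty\Lambda,$$

$$\mathrm E_a(r)=b+\mathbf 1_n^{\mathsf T}\mathbf a_0(r)+r\,\boldsymbol\nu^{\mathsf T}\mathbf a_2(r),\tag{6}$$

$$\mathrm V_a(r)=\sum_{m\ge1}\mathbf a_m(r)^{\mathsf T}\mathbf R^{\circ m}\mathbf a_m(r)-\big(\boldsymbol\nu^{\mathsf T}\mathbf a_2(r)\big)^2 .\tag{7}$$

**Theorem 1** (Conditional Gaussian Approximation). *Under Assumption 1, w.h.p. the training set has the following property. For every locally bounded Borel $f$, every $b$ and every $\boldsymbol\alpha$ such that $\mathbf 1_n^{\mathsf T}\boldsymbol\alpha=0$ and $\sigma>0$, the score (1) satisfies (i)–(iii). Expectations are taken with the training set fixed.*

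*(i) For all $\lambda\in\mathbb R$,*

$$\mathbb E\,\Big|\mathbb E\big[e^{\imath\lambda(g(\mathbf x)-\mathrm E_a(u))/\sigma}\,\big|\,u\big]-e^{-\lambda^2\mathrm V_a(u)/(2\sigma^2)}\Big|\le C(1+|\lambda|)^7\,\frac{\log^8p}{\sqrt p}.$$

*(ii) The distribution functions satisfy*

$$\sup_s\Big|\mathbb P(g(\mathbf x)\le s)-\mathbb P\big(\mathrm E_a(U)+\sqrt{\mathrm V_a(U)}\,Z\le s\big)\Big|\le C\,\mathbb E\min\Big\{1,\frac{\sigma\log p}{p^{1/16}\sqrt{\mathrm V_a(U)}}\Big\}.\tag{8}$$

*(iii) For all $r$,*

$$\mathrm V_a(r)\ge\mathbf a_1(r)^{\mathsf T}\mathbf R\,\mathbf a_1(r)+\frac12\sum_{m\ge2}\|\mathbf a_m(r)\|^2 .$$

The event does not depend on $(f,\boldsymbol\alpha,b)$. The theorem therefore covers every solution of (2), even when $f$, $\gamma$ and $\mathbf y$ are tuned on the training data. If it applies to both target classes, the rule that selects $T_2$ when $g(\mathbf x)>s$ has error rate

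$$\frac12\,\mathbb E\Big[Q\Big(\frac{s-\mathrm E_{T_1}(U)}{\sqrt{\mathrm V_{T_1}(U)}}\Big)+Q\Big(\frac{\mathrm E_{T_2}(U)-s}{\sqrt{\mathrm V_{T_2}(U)}}\Big)\Big],$$

up to the bounds (8).

Some non-degeneracy factor is unavoidable in (8). If $h$ is the indicator of an interval of length $\epsilon/n$, a union bound shows that $g(\mathbf x)=b$ with probability at least $1-C\epsilon-1/p$. The next corollary gives simple conditions that rule out such cases.

**Corollary 1.** *On the event of Theorem 1, suppose that $\sqrt n\|\boldsymbol\alpha\|_\infty\le\kappa\|\boldsymbol\alpha\|$ and that, for some $A>0$,*

$$|h(s)|\le Ae^{\kappa(1+|s|)}\ \text{ for all }s,\qquad \inf_{l\ \mathrm{affine}}\int_{-\kappa}^\kappa(h-l)^2\ge A^2/\kappa .$$

*Then the right-hand side of (8) is at most $Cp^{-c}$.*

*Proof.* By Lemma 1 in the Appendix, $\sum_i\rho_i(0)^2\le Cn$ and $c\le v_i\le C$. Hence, for a large constant $C'$, the indices with $|\rho_i(0)|\le C'$ carry at least half of $\|\boldsymbol\alpha\|^2$. For these indices, the density of $\rho_i(r)-2\sqrt{v_i}Z$ is at least $e^{-C(1+r^2)}$ on $[-\kappa,\kappa]$.

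The sum $\sum_{m\ge2}a_{m,i}(r)^2$ is the squared Gaussian $L^2$ distance from $z\mapsto\alpha_ih(\rho_i(r)-2\sqrt{v_i}z)$ to the affine functions. So (iii) gives $\mathrm V_a(r)\ge e^{-C(1+r^2)}A^2\|\boldsymbol\alpha\|^2$. Also $\sigma\le\kappa e^{\kappa(1+L)}A\|\boldsymbol\alpha\|$, and $e^{\kappa L}=p^{o(1)}$. It remains to split the expectation at $U^2=c'\log p$, with $c'$ small. ∎

For $\kappa$ large enough, the conditions on $h$ hold for the kernels of [1] with $f''(\tau)\neq0$. They also hold for $f(d)=|d-\tau|^\beta$ with $\beta>0$, for the neighborhood kernel $1_{\{d\le\tau\}}$, for the narrow Gaussian kernel $e^{-\sqrt p\,d}$, and for $\operatorname{sign}\sin(Md)$ with any $M\ge\sqrt p$.

For the condition on $\boldsymbol\alpha$, (3) gives

$$\frac{\bar\gamma}n\|\mathbf P\mathbf y\|\le(1+\eta)\|\boldsymbol\alpha\|,\qquad \|\boldsymbol\alpha\|_\infty\le\frac{\bar\gamma}n\|\mathbf P\mathbf y\|_\infty+\frac{2\eta}{\sqrt n}\|\boldsymbol\alpha\|.$$

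The condition therefore holds for the LS-SVM whenever $\eta$ and $\sqrt n\|\mathbf P\mathbf y\|_\infty/\|\mathbf P\mathbf y\|$ are bounded.

When $\eta$ is small, the leading term of the score is a deterministic function of $u$. For any class $a$, define $\mathfrak h_a(r)\in\mathbb R^k$ by

$$\mathfrak h_{aj}(r)=\mathbb E\,h\Big(t_a+t_j+\sqrt{2\omega_{aa}}\,r+\sqrt{2\omega_{jj}+4\omega_{aj}}\,Z\Big).$$

**Theorem 2** (Deterministic Leading Term). *Assume items (a) and (b) of Assumption 1, and $\boldsymbol\mu_j=\mathbf 0$ for all $j$. Let $f$ and $\gamma$ be deterministic, possibly depending on $p$, with $\eta\le1/2$. Then w.h.p. over the training and test data, simultaneously for all class-wise labels, (2) has a unique solution and*

$$|g(\mathbf x)-G_a(u)|\le(\log p)^C\,\eta\,\big(\eta+\sqrt{k/p}\,\big)\sqrt{\boldsymbol\ell^{\mathsf T}\mathbf P_c\boldsymbol\ell},$$

*where*

$$G_a(r)=\mathbf c^{\mathsf T}\boldsymbol\ell+\bar\gamma\,\boldsymbol\ell^{\mathsf T}\mathbf P_c\Big(\mathfrak h_a(r)-\sum_jc_j\,\mathbb E\,\mathfrak h_j(U)\Big).\tag{9}$$

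## 4. APPLICATION TO KERNEL AND LABEL CHOICES

In this section the classes are centered and $f,\gamma,\tau$ do not depend on $p$. Constants may depend on them.

### 4.1. Twice differentiable kernels

**Corollary 2.** *Assume items (a) and (b) of Assumption 1, and $k\le p^{1-\epsilon}$ for some $\epsilon>0$. Suppose that*

$$f(\tau+\delta)=f(\tau)+\tfrac12f''(\tau)\delta^2+o(\delta^2),\qquad f''(\tau)\neq0 .$$

*Let $\boldsymbol\ell$ be any function of the training set with $(\boldsymbol\ell^{\mathsf T}\mathbf P_c\mathbf t)^2\ge\kappa^{-1}\boldsymbol\ell^{\mathsf T}\mathbf P_c\boldsymbol\ell>0$. Then*

$$(g(\mathbf x)-\mathrm E_a^\circ)/\sqrt{\mathrm V_a^\circ}\xrightarrow{d}\mathcal N(0,1).$$

*If the remainder is $O(|\delta|^3)$, as in [1], the Kolmogorov distance is at most $(\log p)^C\sqrt{k/p}$.*

*Proof.* Here $\eta\le CL^2/p$ and $\bar\gamma=\gamma+O(1/p)$. W.h.p. $|u|\le cL$. Uniformly for $|r|\le cL$,

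$$\mathfrak h_{aj}(r)=\frac{f''(\tau)}{2p}\Big[(t_a+t_j+\sqrt{2\omega_{aa}}\,r)^2+2\omega_{jj}+4\omega_{aj}\Big]+o\Big(\frac{1+r^2}p\Big).$$

Insert this in (9), and use $\mathbf P_c\mathbf 1_k=\mathbf 0$, $\mathbf c^{\mathsf T}\mathbf t=0$ and $\|\mathbf P_c\boldsymbol\ell\|_1^2\le\boldsymbol\ell^{\mathsf T}\mathbf P_c\boldsymbol\ell$. This gives

$$g(\mathbf x)=\mathrm E_a^\circ\pm\sqrt{\mathrm V_a^\circ}\,u+o_P(p^{-1})\sqrt{\boldsymbol\ell^{\mathsf T}\mathbf P_c\boldsymbol\ell},\tag{10}$$

with a sign independent of $u$. With a cubic remainder, $o_P(p^{-1})$ becomes $O_\prec(p^{-1}\sqrt{k/p})$. Finally, $u$ is within $Cp^{-1/2}$ of $U$ in total variation, by (13) below. ∎

### 4.2. Kernels with a kink

Take two balanced classes with $\mathbf C_{1,2}=(1\mp p^{-1/2})\mathbf I_p$ and $\boldsymbol\ell=(-1,1)^{\mathsf T}$. Then $\tau=2$ and $\mathbf t=(-1,1)^{\mathsf T}$. Let $f(d)=\chi(d-2)$, where $\chi$ is positively homogeneous of degree $\beta>0$. By Theorem 2, $p^{\beta/2}g(\mathbf x)$ converges in law to a constant plus $\frac\gamma2\Psi(t_a+\sqrt2\,U)$, where

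$$\Psi(v)=\mathbb E\big[\chi(v+1+\sqrt6Z)-\chi(v-1+\sqrt6Z)\big].$$

For $\chi(s)=|s|$, this limit is bounded and non-constant. For $\chi(s)=\max(s,0)^2$, it is bounded below and non-constant. Neither is Gaussian. The second kernel has a Lipschitz derivative that vanishes at $\tau$, so this property cannot replace the expansion assumed in Corollary 2.

### 4.3. Labels that cancel the variance

Let $f(d)=(d-\tau)^2$, the kernel used for the PolSAR data in [1]. Let Assumption 1 hold, with $k$ fixed and $c_j\ge1/\kappa$. Take deterministic labels with

$$\boldsymbol\ell^{\mathsf T}\mathbf P_c\boldsymbol\ell=1,\qquad\boldsymbol\ell^{\mathsf T}\mathbf P_c\mathbf t=0 .$$

Such labels exist as soon as there is one source class. They give $\mathrm V_a^\circ=0$, and (10) becomes $g(\mathbf x)=\mathrm E_a^\circ+O_\prec(p^{-3/2})$. If $|\boldsymbol\ell^{\mathsf T}\mathbf P_c(\boldsymbol\omega_{T_2}-\boldsymbol\omega_{T_1})|\ge c$, the two means differ by order $1/p$, so the midpoint threshold has vanishing error. Theorem 1 supplies the law of the fluctuations, on which (4) is silent.

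**Corollary 3.** *In this setting, w.h.p. the law of $g(\mathbf x)$ given the training set is within $Cp^{-c}$, in Kolmogorov distance, of the law of*

$$e_0+p^{-3/2}\Big(e_1U+\sqrt{q_0+q_1U+q_2U^2}\;Z\Big).$$

*The coefficients, identified in the proof, depend on the training set. The variables $e_1,q_0,q_1,q_2$ are bounded in probability, and $q_2\ge c$ w.h.p. The Kolmogorov distance from this law to the family of Gaussian laws does not tend to zero in probability.*

*Proof.* Corollary 1 applies. For $|r|\le cL$ we have $|\rho_i(r)|\le L/2$, so removing the cutoff from $h$ changes (6) and (7) by $O(p^{-D})$ for every $D$. Without the cutoff,

$$a_{0,i}=\frac{\alpha_i(\rho_i(r)^2+4v_i)}p,\qquad a_{1,i}=-\frac{4\alpha_i\rho_i(r)\sqrt{v_i}}p,\qquad a_{2,i}=\frac{4\sqrt2\,\alpha_iv_i}p,$$

and $\mathbf a_m=\mathbf 0$ for $m\ge3$. Thus $\mathrm V_a$ is quadratic in $r$, and $\mathrm E_a$ is affine because $\sum_i\alpha_i=0$. This defines the coefficients.

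By (3), $\|\boldsymbol\alpha-\bar\gamma\mathbf P\mathbf y/n\|\prec p^{-3/2}$. Lemma 1 and (iii) then give $c\le p^3\mathrm V_a(r)\le C(1+r^2)$. This bounds the $q_m$, and shows that removing the cutoff has a negligible effect on the law. Moreover,

$$e_1=2\sqrt{2p\,\omega_{aa}}\sum_i\alpha_i\rho_i(0)+p^{3/2}\boldsymbol\nu^{\mathsf T}\mathbf a_2,\qquad q_2=32\,\omega_{aa}\Big\|\mathbf C_a^{1/2}\sum_i\alpha_i\mathbf x_i\Big\|^2 .$$

Replacing $\boldsymbol\alpha$ by $\bar\gamma\mathbf P\mathbf y/n$ changes both by $o(1)$. After this replacement, the sum in $e_1$ has mean $\bar\gamma\boldsymbol\ell^{\mathsf T}\mathbf P_c\mathbf t=0$ and variance $O(1/n)$. Since $\|\boldsymbol\nu\|\le C$, the variable $e_1$ is bounded in probability. The vector in $q_2$ becomes Gaussian, with covariance of norm $O(1/p)$ and trace at least $c$. Hence $q_2\ge c$ w.h.p.

The fourth cumulant of the variable in parentheses is $12e_1^2q_2+3q_1^2+6q_2^2>0$, so that variable is not Gaussian. The last claim follows by compactness. ∎

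## 5. CONCLUDING REMARKS

In the regime studied here, conditional normality of the LS-SVM score does not depend on smoothness of the kernel. A second derivative serves to make the leading term affine in the squared norm of the test datum, which produces the Gaussian formula of [1]. Since Theorem 1 holds for all kernels and labels at once, it remains valid after they are optimized on the training set.

The results assume Gaussian data and $n$ proportional to $p$, and formulas (6) and (7) involve the statistics of the target class. We do not claim that the exponent $1/16$ is optimal.

## APPENDIX

### A.1. Geometry of the training set

**Lemma 1.** *Under Assumption 1, the following hold w.h.p.*

- *(a) $\big|\|\mathbf x_i-\mathbf x_{i'}\|^2/p-\tau\big|\le L/\sqrt p$ for all $i\ne i'$. With conditional probability at least $1-1/p$, the same bound holds for all pairs $(\mathbf x,\mathbf x_i)$.*
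- *(b) $c\le v_i\le C$ and $|\rho_i(0)|\le L/4$ for all $i$, and $\sum_i\rho_i(0)^2\le Cn$.*
- *(c) $\|\mathbf R\|\le C$ and $\max_{i\ne i'}|R_{ii'}|\le p^{-1/3}$.*
- *(d) $\mathbf R^{\circ2}-\boldsymbol\nu\boldsymbol\nu^{\mathsf T}\succeq\frac12\mathbf I_n$.*

*Proof.* Consider the variables $\sqrt p(\|\mathbf x_i-\mathbf x_{i'}\|^2/p-\tau)$, their analogues with $\mathbf x$, and the $\rho_i(0)$. Their means are bounded. By the Hanson–Wright and Gaussian tail bounds, each exceeds $L/4$ in modulus with probability at most $Ce^{-cL^2}$. This does not use Assumption 1(c). A union bound and Markov's inequality give (a) and the bound on $|\rho_i(0)|$. The sum in (b) has mean $O(n)$ and fluctuation $O_\prec(\sqrt n)$.

The vectors $\tilde{\mathbf w}_i=\sqrt{v_i}\mathbf w_i$ are independent and Gaussian. Their means have norm $O(p^{-1/2})$ and their covariances have norm $O(1/p)$. Hence $v_i=\omega_{aj}+O_\prec(p^{-1/2})$ for $\mathbf x_i\in\mathcal C_j$, and $\tilde{\mathbf w}_i^{\mathsf T}\tilde{\mathbf w}_{i'}\prec p^{-1/2}$ for $i\neq i'$. The usual net argument gives $\|[\tilde{\mathbf w}_1,\dots,\tilde{\mathbf w}_n]\|\le C$. This proves (b) and (c).

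For (d), work in the space of symmetric matrices. Let $\Pi$ be the projection orthogonal to $\mathbf C_a$ and to all the matrices $\mathbb E\tilde{\mathbf w}_i\tilde{\mathbf w}_i^{\mathsf T}$. The matrices $\mathbf Y_i=\Pi(\tilde{\mathbf w}_i\tilde{\mathbf w}_i^{\mathsf T})$ are independent and centered. Since $\operatorname{Var}(\tilde{\mathbf w}_i^{\mathsf T}\mathbf B\tilde{\mathbf w}_i)\le C\|\mathbf B\|_F^2/p^2$, their covariance operators $\Sigma_i$ have norm $O(p^{-2})$. As $\mathrm{Id}-\Pi$ has rank at most $n+1$,

$$\mathbb E\big(v_i^2-\|\mathbf Y_i\|_F^2\big)\le\|\mathbb E\tilde{\mathbf w}_i\tilde{\mathbf w}_i^{\mathsf T}\|_F^2+C(n+1)/p^2\le C/p,$$

and the variable on the left is non-negative.

Let $\mathbf N$ be the off-diagonal part of the Gram matrix of the $\mathbf Y_i$. In $\mathbb E\operatorname{tr}\mathbf N^4$, a term with four distinct indices equals $\operatorname{tr}(\Sigma_{i_1}\Sigma_{i_2}\Sigma_{i_3}\Sigma_{i_4})=O(p^{-6})$. The $O(n^3)$ other terms are each $O(p^{-4})$, by hypercontractivity and $\mathbb EN_{ii'}^2=O(p^{-2})$. So $\|\mathbf N\|^4\prec1/p$, and the Gram matrix is $\operatorname{diag}(v_i^2)+o(1)$ in norm. For every $\mathbf a\in\mathbb R^n$,

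$$\mathbf a^{\mathsf T}(\mathbf R^{\circ2}-\boldsymbol\nu\boldsymbol\nu^{\mathsf T})\mathbf a=\min_\theta\Big\|\sum_ia_i\mathbf w_i\mathbf w_i^{\mathsf T}-\theta\mathbf C_a\Big\|_F^2\ge\Big\|\sum_i\frac{a_i}{v_i}\mathbf Y_i\Big\|_F^2\ge\frac{\|\mathbf a\|^2}2.\qquad∎$$

### A.2. Two known tools

For $|s|\le1$, let $\mathcal T_s\chi(\mathbf z)=\mathbb E\chi(s\mathbf z+\sqrt{1-s^2}\,\boldsymbol\zeta)$ with $\boldsymbol\zeta$ standard Gaussian. This operator multiplies the Hermite component of degree $m$ by $s^m$.

*Gaussian Hölder inequality* [13, Theorem 1]. Let $(z_i)$ be a centered Gaussian vector with unit variances and covariance $\preceq q\mathbf I$. For all Borel $\chi_i\ge0$,

$$\mathbb E\prod_i\chi_i(z_i)\le\prod_i\big(\mathbb E\chi_i(z_i)^q\big)^{1/q}.\tag{11}$$

*Second order Poincaré inequality* [14], [15, Chapter 5]. Let $Y(\boldsymbol\xi)$ be smooth and centered, with bounded Hessian and variance $v$. Put

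$$\mathbf m=\int_0^1\mathcal T_\varrho\nabla Y\,d\varrho,\qquad\Gamma=\mathbf m^{\mathsf T}\nabla Y,\qquad\varepsilon^2=\mathbb E\|\nabla\Gamma\|^2 .$$

Then $\mathbb E[Y\chi(Y)]=\mathbb E[\Gamma\chi'(Y)]$ for $\chi$ with bounded continuous derivative, $\mathbb E\Gamma=v$ and $\operatorname{Var}\Gamma\le\varepsilon^2$. Also $d_{TV}(Y,\mathcal N(0,v))\le2\varepsilon/v$.

The function $\varphi(\lambda)=\mathbb Ee^{\imath\lambda Y}$ thus satisfies $|\varphi'(\lambda)+\lambda v\varphi(\lambda)|\le|\lambda|\varepsilon$. Integrating gives

$$|\mathbb Ee^{\imath Y}-e^{-v/2}|\le\varepsilon/2.\tag{12}$$

If $Y$ is a quadratic polynomial, then $\mathbb E\|\nabla Y\|^2\le2v$, and so

$$d_{TV}(Y,\mathcal N(0,v))\le C\|\nabla^2Y\|/\sqrt v.\tag{13}$$

### A.3. A conditional central limit theorem without regularity

The following proposition is the core of the article. Two ideas in its proof are borrowed. That small marginals determine the law of a sum is familiar from bounded independence [16]. Controlling a nearly polynomial function of a parameter by Markov's inequality is the polynomial method, used for random matrices in [17].

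Fix $\kappa_1\ge1$; the constants of this subsection depend only on $\kappa_1$. Let $\kappa_1^{-1}\le n/p\le\kappa_1$. Let $\mathbf w_1,\dots,\mathbf w_n$ be deterministic unit vectors whose Gram matrix satisfies $\|\mathbf R\|\le\kappa_1$ and $\max_{i\ne i'}|R_{ii'}|\le p^{-1/3}$. Let $\mathbf D$ be symmetric, with $\|\mathbf D\|_F^2=1/2$ and $\|\mathbf D\|\le\kappa_1/\sqrt p$. Put $z_i=\mathbf w_i^{\mathsf T}\boldsymbol\xi$ and $u=\boldsymbol\xi^{\mathsf T}\mathbf D\boldsymbol\xi-\operatorname{tr}\mathbf D$. Write $\mathsf p$ for the density of $u$, and $\mathbb E_r$ for expectation under a regular conditional law given $u=r$.

**Proposition 1.** *For almost every $r$, the following holds for all Borel functions $\phi_i:\mathbb R\to[-2,2]$ with $\mathbb E\phi_i(Z)=0$, and all $\lambda\in\mathbb R$. With $F=n^{-1/2}\sum_i\phi_i(z_i)$, $\beta=\mathbb E[uF]$ and $v=\mathbb EF^2-\beta^2$,*

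$$\mathsf p(r)\,\big|\mathbb E_re^{\imath\lambda F}-e^{\imath\lambda\beta r-\lambda^2v/2}\big|\le C(1+|\lambda|)^7\,\frac{\log^7p}{\sqrt p}.$$

*Proof.* **Step 1: small marginals.** Call $I\subset\{1,\dots,n\}$ *small* if $|I|\le p/(8\kappa_1^2)$. Given $\mathbf z_I$, the variable $u$ is a quadratic polynomial in the component of $\boldsymbol\xi$ orthogonal to $(\mathbf w_i)_{i\in I}$. The eigenvalues $d_l$ of its quadratic part satisfy $|d_l|\le\kappa_1/\sqrt p$ and $\sum_ld_l^2\ge\frac12-2|I|\|\mathbf D\|^2\ge\frac14$. By concavity of the logarithm,

$$\big|\mathbb E[e^{\imath\theta u}\mid\mathbf z_I]\big|\le\prod_l(1+4\theta^2d_l^2)^{-1/4}\le\psi(\theta):=\Big(1+\frac{4\kappa_1^2\theta^2}p\Big)^{-p/(16\kappa_1^2)}.$$

We have $\int\sqrt\psi\le C$. Consequently $\int_{|\theta|>\Theta}\psi\le C\sqrt{\psi(\Theta)}\le Ce^{-c\Theta^2}$ for $0\le\Theta\le\sqrt p$.

By Fourier inversion, $u$ has a conditional density $\mathsf p(r\mid\mathbf z_I)\le C$. For almost every $r$, all small $I$ and all bounded Borel $\chi$,

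$$\mathsf p(r)\,\mathbb E_r\chi(\mathbf z_I)=\mathbb E\big[\chi(\mathbf z_I)\,\mathsf p(r\mid\mathbf z_I)\big]=\frac1{2\pi}\int e^{-\imath\theta r}\,\mathbb E\big[e^{\imath\theta u}\chi(\mathbf z_I)\big]d\theta .\tag{14}$$

This is an equality of measures, so the exceptional set of $r$ does not depend on $\chi$. Fix $r$ outside it. Since $\mathsf p\le C$, the proposition is trivial for $|\lambda|>p^{1/14}$. We assume $|\lambda|\le p^{1/14}$.

**Step 2: reduction to a polynomial.** Let $\zeta_i$ be independent standard Gaussian variables, independent of $\boldsymbol\xi$. For $s\in[-1,1]$, set

$$F_s=n^{-1/2}\sum_i\phi_i\big(sz_i+\sqrt{1-s^2}\,\zeta_i\big),$$

so that $F_1=F$. By (11) and Hoeffding's lemma, $\mathbb Ee^{yF_s}\le e^{2\kappa_1y^2}$ for all real $y$. The same bound holds for every partial sum. Thus $\mathbb E|F_s|^N\le(CN)^{N/2}$ for all $N\ge1$. Splitting $\{1,\dots,n\}$ into a bounded number of small sets and using (14), we also get $\mathsf p(r)\mathbb E_r|F|^N\le(CN)^{N/2}$.

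Choose $N=\lceil(1+|\lambda|)^2\log p\rceil$ and let $e_N(y)=\sum_{m<N}(\imath y)^m/m!$. Since $|e^{\imath y}-e_N(y)|\le|y|^N/N!$ and $(C|\lambda|/\sqrt N)^N\le1/p$,

$$\mathbb E|e^{\imath\lambda F_s}-e_N(\lambda F_s)|\le\frac1p,\qquad\mathsf p(r)\,\mathbb E_r|e^{\imath\lambda F}-e_N(\lambda F)|\le\frac1p .\tag{15}$$

Expanding the powers writes $e_N(\lambda F)$ as a sum of terms $\chi(\mathbf z_I)$ with $|I|<N$. Their supremum norms add up to at most $\sum_{m<N}(2|\lambda|\sqrt n)^m/m!\le p^N$.

Put $\Theta=C_1\sqrt{N\log p}$, with $C_1$ so large that $p^Ne^{-c\Theta^2}\le1/p$. Applying (14) to each term gives

$$\mathsf p(r)\,\mathbb E_re^{\imath\lambda F}=\frac1{2\pi}\int_{-\Theta}^\Theta e^{-\imath\theta r}\,\mathbb E\big[e^{\imath\theta u}e_N(\lambda F)\big]d\theta+O(1/p).\tag{16}$$

Fix $|\theta|\le\Theta$ and define

$$\Delta(s)=\mathbb E\big[e^{\imath\theta u}e_N(\lambda F_s)\big]-\exp\big(-\tfrac12\operatorname{Var}(\theta u+\lambda F_s)\big).$$

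We need to bound $\Delta(1)$.

**Step 3: positive noise.** Suppose $1-s^2\ge\delta>0$. Given $\boldsymbol\xi$, the summands of $F_s$ are independent and $O(n^{-1/2})$. Expanding each factor of the characteristic function,

$$\mathbb E[e^{\imath\lambda F_s}\mid\boldsymbol\xi]=e^{\imath\lambda M-\lambda^2S/2}+O(|\lambda|^3/\sqrt n),$$

where $M=n^{-1/2}\sum_i\mathcal T_s\phi_i(z_i)$ and $S=\operatorname{Var}(F_s\mid\boldsymbol\xi)$. The variable $S$ is an average of bounded functions of single $z_i$. As in Step 2, (11) gives $\mathbb E|S-\mathbb ES|\le C/\sqrt n$.

We apply (12) to $Y=\theta u+\lambda M$. Differentiating the Gaussian density shows that

$$|(\mathcal T_s\phi_i)'|\le\frac{C|s|}{\sqrt{1-s^2}},\qquad|(\mathcal T_s\phi_i)''|\le\frac{Cs^2}{1-s^2}.$$

Here

$$\mathbf m=\theta\mathbf D\boldsymbol\xi+\frac\lambda{\sqrt n}\sum_im_i(z_i)\mathbf w_i,\qquad m_i=\int_0^1\varrho^{-1}(\mathcal T_{\varrho s}\phi_i)'\,d\varrho .$$

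Since $(1-\varrho^2)^{-1/2}$ is integrable, $|m_i|\le C$ and $|m_i'|\le C/\sqrt\delta$. Using $\|\mathbf R\|\le\kappa_1$ and $|\lambda|\le\Theta$, we obtain

$$\|\mathbf m\|_{L^2}\le C\Theta,\quad\|\nabla Y\|_{L^2}\le\frac{C\Theta}{\sqrt\delta},\quad\|\nabla\mathbf m\|\le\frac{C\Theta}{\sqrt{\delta p}},\quad\|\nabla^2Y\|\le\frac{C\Theta}{\delta\sqrt p}.$$

Therefore $\varepsilon\le C\Theta^2/(\delta\sqrt p)$. Also $\operatorname{Var}Y+\lambda^2\mathbb ES=\operatorname{Var}(\theta u+\lambda F_s)$. Together with (15), this yields

$$|\Delta(s)|\le C\,\frac{\Theta^3+\Theta^2/\delta}{\sqrt p}\qquad\text{for }|s|\le1-\delta.\tag{17}$$

**Step 4: analyticity in the noise parameter.** A term $\chi(\mathbf z_I)$ of Step 2 contributes to $\Delta(s)$ the quantity

$$\mathbb E\big[e^{\imath\theta u}\,\mathcal T_s\chi(\mathbf z_I)\big]=\sum_{m\ge0}s^m\,\mathbb E\big[e^{\imath\theta u}\chi_m(\mathbf z_I)\big].$$

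Here $\chi_m$ is the Hermite component of degree $m$ for the standard Gaussian measure on $\mathbb R^I$. The interchange is valid because $\|\mathbf R_I-\mathbf I\|<1$, so that $\mathbf z_I$ has a square integrable density with respect to that measure.

Let $\mathbf W_I$ have columns $(\mathbf w_i)_{i\in I}$. A Gaussian integration gives, for $\mathbf q\in\mathbb R^I$,

$$\mathbb E\big[e^{\imath\theta u}e^{\mathbf q^{\mathsf T}\mathbf z_I-\|\mathbf q\|^2/2}\big]=\mathbb E[e^{\imath\theta u}]\,e^{\mathbf q^{\mathsf T}\mathbf B\mathbf q/2},\qquad\mathbf B=\mathbf W_I^{\mathsf T}(\mathbf I-2\imath\theta\mathbf D)^{-1}\mathbf W_I-\mathbf I .$$

Moreover, $\|\mathbf B\|_F\le Np^{-1/3}+C\Theta\sqrt{N/p}\le1/8$.

The second exponential on the left generates the Hermite tensors. Comparing coefficients, the odd tensors integrate to zero against $e^{\imath\theta u}$. The tensor of order $2m$ integrates to $\mathbb E[e^{\imath\theta u}]\frac{(2m)!}{2^mm!}\operatorname{Sym}(\mathbf B^{\otimes m})$. The coefficient tensor of $\chi_{2m}$ has norm $\|\chi_{2m}\|_{L^2}/\sqrt{(2m)!}$, so

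$$\big|\mathbb E[e^{\imath\theta u}\chi_{2m}(\mathbf z_I)]\big|\le\|\chi\|_\infty\frac{\sqrt{(2m)!}}{2^mm!}\|\mathbf B\|_F^m\le\|\chi\|_\infty8^{-m}.$$

The first term of $\Delta$ thus extends analytically to the complex disc $|s|\le2$, where it is bounded by $2p^N$.

For the second term, let $\mathbf b_m=n^{-1/2}\{\mathbb E\phi_i(Z)H_m(Z)\}_i$, so that $\sum_m\|\mathbf b_m\|^2\le4$. Orthogonality of Hermite polynomials gives

$$\operatorname{Var}(\theta u+\lambda F_s)=\theta^2+2\theta\lambda\beta s^2+\lambda^2\sum_{m\ge1}\Big(\|\mathbf b_m\|^2+s^{2m}\,\mathbf b_m^{\mathsf T}(\mathbf R^{\circ m}-\mathbf I)\mathbf b_m\Big).\tag{18}$$

The Schur product theorem and a row-sum bound give $\|\mathbf R^{\circ m}-\mathbf I\|\le\min(\kappa_1,np^{-m/3})$. Hence (18) is analytic and $O(\Theta^2)$ on $|s|\le2$. Altogether, $|\Delta|\le e^{C\Theta^2}$ on this disc.

**Step 5: removing the noise.** By Cauchy's estimates, the Taylor polynomial $\Delta_d$ of $\Delta$ of degree $d=\lceil C_2\Theta^2\rceil$ is within $1/p$ of $\Delta$ on $[-1,1]$, for $C_2$ large. Markov's inequality for polynomials states that $\sup_{[-1,1]}|\Delta_d'|\le d^2\sup_{[-1,1]}|\Delta_d|$. With $\delta=1/(2d^2)$, it gives

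$$\sup_{[-1,1]}|\Delta_d|\le\sup_{[-1+\delta,1-\delta]}|\Delta_d|+\frac12\sup_{[-1,1]}|\Delta_d| .$$

Combined with (17), this yields $|\Delta(1)|\le C\Theta^6/\sqrt p$.

Insert this bound in (16). We have $\operatorname{Var}(\theta u+\lambda F)=(\theta+\lambda\beta)^2+\lambda^2v$ and $|\lambda\beta|\le\Theta/2$, so the Gaussian integral can be extended to $\mathbb R$ at cost $O(1/p)$. Thus

$$\mathsf p(r)\,\mathbb E_re^{\imath\lambda F}=\frac{e^{-r^2/2}}{\sqrt{2\pi}}\,e^{\imath\lambda\beta r-\lambda^2v/2}+O(\Theta^7/\sqrt p).$$

The case $\lambda=0$ allows us to replace the Gaussian density by $\mathsf p(r)$. Since $\Theta\le C(1+|\lambda|)\log p$, the proposition follows. ∎

### A.4. Proof of Theorem 1

Fix a training set that satisfies Lemma 1. By (5) and $\mathbf 1_n^{\mathsf T}\boldsymbol\alpha=0$, the score equals

$$\tilde g=b+\sum_i\alpha_ih(\rho_i(u)-2\sqrt{v_i}z_i)$$

outside an event of probability at most $1/p$. Apply Proposition 1 with $\mathbf D=\mathbf C_a/(\sqrt2\|\mathbf C_a\|_F)$ and

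$$\phi_i(z)=\frac{\sqrt n}\sigma\Big(\alpha_ih(\rho_i(r)-2\sqrt{v_i}z)-a_{0,i}(r)\Big).$$

These functions may depend on $r$, because the exceptional set in the proposition does not depend on them.

We have $\mathbb E[uH_2(z_i)]=\nu_i$, and $u$ is orthogonal to $H_m(z_i)$ for $m\ne2$. So $\beta=\boldsymbol\nu^{\mathsf T}\mathbf a_2(r)/\sigma$, and (18) gives $v=\mathrm V_a(r)/\sigma^2\le C$. Given $u=r$, we have $F-\beta r=(\tilde g-\mathrm E_a(r))/\sigma$. Integrating the proposition over $|r|\le\log p$, and using $\mathbb P(|u|>\log p)\le1/p$, proves (i) for both $\tilde g$ and $g$.

For (ii), let $d_r(\lambda)$ be the modulus in (i), computed for $\tilde g$ at $u=r$. By Esseen's smoothing inequality, the Kolmogorov distance between the conditional law of $\tilde g$ and $\mathcal N(\mathrm E_a(r),\mathrm V_a(r))$ is at most

$$\int_{-T}^T\frac{d_r(\lambda)}{|\lambda|}\,d\lambda+C\min\Big\{1,\frac\sigma{T\sqrt{\mathrm V_a(r)}}\Big\}.$$

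Take $T=p^{1/16}/\log p$ and average over $u$. For $|\lambda|\le1/p$, use $\mathbb E\,d_u(\lambda)\le C\sqrt p\,|\lambda|$, which follows from $|F|\le2\sqrt n$. For the other $\lambda$, use (i). The integral then contributes at most

$$C(\log p+T^7)\frac{\log^8p}{\sqrt p}\le\frac CT .$$

Replacing $u$ by $U$ costs $Cp^{-1/2}$ by (13), and replacing $\tilde g$ by $g$ costs $1/p$. Since $\mathrm V_a\le C\sigma^2$, the right-hand side of (8) absorbs all these terms.

For (iii), Lemma 1(d) handles the terms with $\mathbf a_2$. For $m\ge3$, the Schur product theorem gives $\mathbf R^{\circ m}=\mathbf R^{\circ2}\circ\mathbf R^{\circ(m-2)}\succeq\frac12\mathbf I_n$. ∎

### A.5. Proof of Theorem 2

By the first paragraph of the proof of Lemma 1, w.h.p. all normalized squared distances between distinct data lie within $L/\sqrt p$ of $\tau$. Then $\|\bar\gamma\mathbf P\mathbf K_\circ/n\|\le\eta\le1/2$. So (3) has a unique solution, and

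$$\Big\|\boldsymbol\alpha-\frac{\bar\gamma}n\mathbf P\mathbf y\Big\|\le2\eta\,\frac{\bar\gamma}n\|\mathbf P\mathbf y\|,\qquad\|\mathbf P\mathbf y\|^2=n\,\boldsymbol\ell^{\mathsf T}\mathbf P_c\boldsymbol\ell .$$

Put $s(\mathbf x,\mathbf x')=\sqrt p(\|\mathbf x-\mathbf x'\|^2/p-\tau)$. By (3),

$$g(\mathbf x)=\mathbf c^{\mathsf T}\boldsymbol\ell+\sum_i\alpha_i\Big[h(s(\mathbf x,\mathbf x_i))-\frac1n\sum_{i'\ne i}h(s(\mathbf x_{i'},\mathbf x_i))\Big].\tag{19}$$

The brackets are at most $2\Lambda$ in modulus. Replacing $\boldsymbol\alpha$ by $\bar\gamma\mathbf P\mathbf y/n$ therefore costs at most $4\eta^2\sqrt{\boldsymbol\ell^{\mathsf T}\mathbf P_c\boldsymbol\ell}$.

Fix $\mathbf x$ and let $\mathbf x_i\in\mathcal C_j$. Then $s(\mathbf x,\mathbf x_i)$ is a quadratic polynomial in a standard Gaussian vector, with Hessian $O(p^{-1/2})$. Its mean is $t_a+t_j+\sqrt{2\omega_{aa}}\,u$. Its variance is

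$$2\omega_{jj}+4\mathbf x^{\mathsf T}\mathbf C_j\mathbf x/p=2\omega_{jj}+4\omega_{aj}+O_\prec(p^{-1/2}),$$

which is at least $c$. By (13) and Hoeffding's inequality,

$$\frac1{n_j}\sum_{\mathbf x_i\in\mathcal C_j}h(s(\mathbf x,\mathbf x_i))=\mathfrak h_{aj}(u)+O_\prec(\Lambda/\sqrt{n_j}).$$

The same estimate holds with any training datum $\mathbf x_{i'}$ in place of $\mathbf x$, using its own class and its own value of $u$. Omitting the term $i=i'$ costs at most $\Lambda/n_j$. Average over $i'$, and apply Hoeffding's inequality and (13) once more. The mean of the brackets in (19) over $\mathcal C_j$ is then

$$\mathfrak h_{aj}(u)-\sum_{j'}c_{j'}\,\mathbb E\,\mathfrak h_{j'j}(U)+O_\prec(\Lambda/\sqrt{n_j}).$$

By a union bound, this holds for all $j$ on one event, which does not depend on $\boldsymbol\ell$. Multiply by $\bar\gamma(\mathbf P_c\boldsymbol\ell)_j$ and sum over $j$. The Cauchy–Schwarz inequality gives

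$$\sum_j\frac{|(\mathbf P_c\boldsymbol\ell)_j|}{\sqrt{n_j}}\le\sqrt{k/n}\,\sqrt{\boldsymbol\ell^{\mathsf T}\mathbf P_c\boldsymbol\ell},$$

which completes the proof. ∎
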